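# Sequential Outcomes with Nonignorable Nonresponse and No Instrument: A Sharp Memory Threshold for Identification and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-wave study, response may depend at once on the current outcome, on earlier outcomes and on earlier response. We show that the law of a Markov outcome process can be recovered in this setting without an instrument, a parametric model, stationarity or a choice of missingness graph, provided the outcomes are more persistent than the response process. Suppose the response process forgets its past at rate $\rho$. Under regularity conditions, the mean of a function of the outcome is identified if and only if that function is spanned by generalized eigenfunctions of the outcome transition operator with eigenvalues exceeding $\rho$ in modulus. For categorical outcomes with persistence $\sigma$, the minimax risk with $n$ individuals and $L$ follow-up waves is of order $n^{-1/2}+\min\{1,(\rho/\sigma)^L\}$. Thus, when $\rho<\sigma$, a model that no finite panel identifies is root-$n$ estimable from $O(\log n)$ waves. A closed-form estimator attains this rate without knowing $\rho$ or $\sigma$. It also yields consistent selection of the missingness graph and uniformly valid confidence intervals.

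## 1. Introduction

Participants in longitudinal studies often miss a wave and return later. Whether they respond may depend on the value they would report, on their earlier values, and on whether they responded before. The first dependence is called self-censoring, and the other two together form a colluder. Either structure prevents nonparametric identification of the full-data law from the missingness graph alone (Nabi, Bhattacharya and Shpitser, 2020).

Wang, Liu and Luo (2026) study two sequential outcomes $Y_1,Y_2$ with self-censoring and response indicators $R_1,R_2$. They distinguish four classes of graphs: $M_1$ contains $R_1\to R_2$, $M_2$ contains $Y_1\to R_2$, $M_\phi$ contains neither arrow, and $M_{1,2}$ contains both. Using a covariate excluded from the model for $R_2$, they identify $M_1$ and $M_2$ and compare them by a likelihood-ratio procedure. They give a nonidentified example in $M_{1,2}$ and caution that the selected graph need not be the true one. They leave open both the extension to repeated outcomes and the removal of the exclusion restriction.

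Related work also restricts the arrows or relies on an excluded variable. Ma, Geng and Hu (2003) give graphical criteria for binary longitudinal outcomes. Li, Miao, Shpitser and Tchetgen Tchetgen (2023) allow self-censoring but exclude the other outcomes from each response model. Tikka and Karvanen (2024) allow categorical colluders but no self-censoring. Díaz (2026) uses the treatment as a shadow variable, and Wei, Qu and Miao (2026) use a fully observed next state. Scharfstein et al. (2021) fix the strength of self-censoring through sensitivity parameters.

We replace exclusion by a comparison of time scales. What is recorded $k$ waves after $Y_t$ is not a valid shadow variable for $Y_t$, since it depends on $R_t$. Its invalidity, however, decays with the memory of the response process, like $\rho^k$. Its relevance decays with the persistence of the outcome, like $\sigma^k$. When $\rho<\sigma$, invalidity becomes negligible relative to relevance, however strong the self-censoring.

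This leads to three results. First, we determine exactly which outcome means are identified, for discrete or continuous outcomes, when response may depend on the entire history (Theorems 1 and 2). Second, we find the minimax rate for categorical outcomes (Theorems 3 and 4). Direct use of a distant wave can amplify sampling error by $\sigma^{-k}$, and we show that this loss can be avoided entirely. The estimator extends to latent heterogeneity (Theorem 5). Third, we select consistently among all four graph classes, including $M_{1,2}$, and decide whether self-censoring is present (Corollary 1).

Several ingredients are borrowed. Theorem 1 is a limiting form of the representer argument of Li, Miao and Tchetgen Tchetgen (2023), which belongs to the shadow-variable approach of d'Haultfœuille (2010). Our estimator multiplies observable operators of the kind used by Jaeger (2000) and Hsu, Kakade and Zhang (2012). Our lower bound uses the classical similarity transformations of aggregated Markov chains (Wandell, Greeno and Egan, 1974; Kienker, 1989). Separation of time scales also appears in regression with long-memory regressors (Robinson, 1994) and in molecular kinetics (Noé et al., 2013). To our knowledge, the identification threshold and the minimax rate are new.

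Section 2 gives the framework, Section 3 treats identification, and Section 4 treats estimation. Section 5 turns to graph selection, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Framework and Notation

At wave $s=1,2,\ldots$, an individual has an outcome $Y_s$ in a standard Borel space $\mathcal Y$ and a response indicator $R_s$. We record $O_s=Y_s$ if $R_s=1$ and $O_s=*$ otherwise. The full history is $H_s=(Y_1,R_1,\ldots,Y_s,R_s)$. All statements may be read within strata of baseline covariates, which may therefore affect every variable. A full-data law $F$ is specified by the law $p_1$ of $Y_1$ and by kernels of the following form.

**Assumption 1.** For every $s$,
$$\Pr(Y_{s+1}\in\cdot\mid H_s)=P_{s+1}(Y_s,\cdot),\qquad \pi_s=\Pr(R_s=1\mid H_{s-1},Y_s)>0 .$$

For $s=1$, the first condition is Assumption 1 of Wang, Liu and Luo (2026). Both kernels may change from wave to wave. Write $P_{s,u}=P_{s+1}\cdots P_u$, with $P_{s,s}=I$.

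The mechanism has *order $q$* if $\pi_s$ depends only on $Y_{s-q},\ldots,Y_s$ and $R_{s-q},\ldots,R_{s-1}$. A first-order mechanism $\pi_s(Y_{s-1},Y_s,R_{s-1})$ allows the full graph of $M_{1,2}$ at every wave. For such a mechanism, put
$$Q^s_{rr'}(y,\cdot)=\Pr(Y_s\in\cdot,\,R_s=r'\mid Y_{s-1}=y,\,R_{s-1}=r),\qquad D_s=Q^s_{11}-Q^s_{01}.$$
Assumption 1 then gives
$$Q^s_{11}+Q^s_{10}=P_s=Q^s_{01}+Q^s_{00}.\tag{1}$$

For any mechanism, define its *memory* by
$$\mu_s(k)=\sup_{h,h'}d_{\rm TV}\big\{\mathcal L\big((O_u)_{u\ge s+k}\mid H_s=h\big),\ \mathcal L\big((O_u)_{u\ge s+k}\mid H_s=h'\big)\big\},$$
where $h$ and $h'$ have the same current outcome $Y_s$. The *rate* of a nonnegative sequence $a_k$ is $\limsup_k a_k^{1/k}$. For $0<\rho<1$, let $\mathcal M(\rho)$ consist of all laws satisfying Assumption 1 for which $\mu_s(k)$ has rate at most $\rho$ for every $s$. This model excludes no current or past variable from any response probability.

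**Lemma 1.** Suppose Assumption 1 holds, the mechanism has order $q$, and changing $R_{s-j}$ alone changes $\pi_s$ by at most $a_j$. If $\sum_{j=1}^q a_j\rho^{-j}\le1$, then $\mu_s(k)\le\rho^{k-q+1}/(1-\rho)$.

The dependence of response on the outcomes does not enter this bound. For a first-order mechanism, $\rho$ can be any bound on the effect of responding at one wave on the probability of responding at the next.

## 3. Identification under Fading Response Memory

A quantity is *identified at $F$ in $\mathcal M(\rho)$* if it takes the same value under every member of $\mathcal M(\rho)$ that gives $(O_s)_{s\ge1}$ the same law as $F$ does.

### 3.1 Identification from Distant Waves

**Theorem 1.** Let $\psi$ be bounded. Suppose there are functions $g_k$ of $(O_u)_{u\ge t+k}$ such that $E(g_k\mid O_t=y)\to\psi(y)$ uniformly in $y$, and $\|g_k\|_\infty$ has rate less than $1/\rho$. Then every law in $\mathcal M(\rho)$ with this observed-data distribution satisfies
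$$E\{\psi(Y_t)\mid O_1,\ldots,O_t\}=\lim_{k\to\infty}E(g_k\mid O_1,\ldots,O_t).$$

Given $\rho$, the hypothesis concerns only the observed-data law. To see when it holds, take a first-order law with finite $\mathcal Y$. Suppose $(Q^s_{01})^{-1}$ is uniformly bounded and $\|P_{s,s+k}^{-1}\|\le C\sigma^{-k}$. With $u=t+k$ and $f=(Q_{01}^{u+1})^{-1}P_{t,u}^{-1}\psi$, set
$$g_k=R_{u+1}f(Y_{u+1})-R_u(D_{u+1}f)(Y_u).$$
Then $E(g_k\mid H_u)=(P_{t,u}^{-1}\psi)(Y_u)$, so $E(g_k\mid O_t=y)=\psi(y)$. Also $\|g_k\|_\infty=O(\sigma^{-k})$. If $\rho<\sigma$, Theorem 1 identifies $p_1$ and every $P_t(y,\cdot)=\Pr(Y_t\in\cdot\mid O_{t-1}=y)$, and hence the whole outcome law.

### 3.2 Characterization of the Identified Functionals

For a continuous outcome, some features are persistent and others are not. We now determine which can be recovered.

Let the true law be first order, with kernels $P$, $Q_{rr'}$ and $D$ that do not depend on $s$. Neither fact is known to the analyst: competing laws range over all of $\mathcal M(\rho)$. Suppose that $p_1$ and $P(y,\cdot)$ have densities in $[\kappa,1/\kappa]$ with respect to a probability measure $\nu$. Suppose also that all response probabilities lie in $[\kappa,1-\kappa]$, where $\kappa>0$.

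Kernels act on functions by $\psi\mapsto P\psi$ and on signed densities by $z\mapsto zP$. We write $z\psi=\int z\psi\,d\nu$. The kernels are compact operators on $L^2(\nu)$, and $\operatorname{spr}$ denotes spectral radius.

Let $\Pi$ be the spectral projection of $P$ for the eigenvalues with $|\lambda|>\rho$. Its range $\mathcal S_\rho$ is the finite-dimensional space spanned by the corresponding generalized eigenfunctions. We need completeness only on the matching space of densities:
$$z=z\Pi,\quad z\mathbf 1=0,\quad zQ_{01}=0\quad\Longrightarrow\quad z=0.\tag{2}$$
This is automatic in $M_1$ and $M_\phi$, where $zQ_{01}$ is $zP$ times a positive function.

**Theorem 2 (Sharp Identification Threshold).** Let $F$ be as above, let $\operatorname{spr}(D)\le\rho<\operatorname{spr}(Q_{00})$, and suppose (2) holds. Then $F\in\mathcal M(\rho)$, and for every $t$ and every bounded $\psi$,
$$E\{\psi(Y_t)\}\text{ is identified at }F\text{ in }\mathcal M(\rho)\quad\Longleftrightarrow\quad\psi\in\mathcal S_\rho .$$

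The permitted range of $\rho$ is nonempty whenever responding does not lower the chance of responding again. Indeed, $D\ge0$ gives $Q_{00}=D+Q_{10}\ge(1+\kappa)D$, and $Q_{00}\ge\kappa P$ always holds.

For a binary outcome, Theorem 2 says that prevalence is identified exactly when $|P(1,1)-P(0,1)|>\rho$.

For a continuous example, let $\nu$ be uniform on $[-1,1]$, with orthonormal Legendre polynomials $\varphi_j$. Take the transition density and response probability
$$1+0.25\,\varphi_1(y)\varphi_1(y')+0.04\,\varphi_2(y)\varphi_2(y'),\qquad \pi(y,y',r)=a(y')+0.1r,$$
where $a$ is any function with values in $[0.1,0.8]$. In $\mathcal M(0.1)$, the mean of $Y_t$ is identified and its variance is not.

### 3.3 Nonidentification in Finite Panels

**Proposition 1.** Let $F$ be first order with $2\le|\mathcal Y|<\infty$. Suppose the law of $(Y_1,R_1)$ and all $Q^s_{rr'}$ have positive entries, and $P_s$, $D_s$ and $Q^s_{10}$ are invertible. For every $T$, there is a first-order law arbitrarily close to $F$ that has the same distribution of $(O_1,\ldots,O_T)$ and satisfies $\tilde P_s\ne P_s$ for all $2\le s\le T$.

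Thus no finite panel identifies even one transition matrix, and the results above cannot come from counting equations. The practical question is how quickly the ambiguity disappears as waves are added.

## 4. Minimax Estimation

### 4.1 Motivation and Conditions

Let $\mathcal Y=\{1,\ldots,K\}$ with $K\ge2$, and fix integers $t>m\ge1$. The target $\theta=(p_1,P_2,\ldots,P_t)$ determines the law of $(Y_1,\ldots,Y_t)$. We observe $n\ge2$ independent records of length $T=t+L+m$, where $L\ge1$.

Write $e(\cdot)$ for the indicator row vector of a discrete variable, and a superscript $+$ for the Moore–Penrose inverse. Vectors carry the Euclidean norm and matrices the operator norm. Fix $\rho,\sigma,\kappa\in(0,1)$.

**Assumption 2.** For all $s,k,y$,
$$\Pr(O_s=y)\ge\kappa,\qquad \mu_s(k)\le\kappa^{-1}\rho^k,\qquad \|P_{s,s+k}^{-1}\|\le\kappa^{-1}\sigma^{-k}.$$

For a binary outcome, $\sigma$ can be any lower bound on the absolute difference between the two conditional success probabilities.

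Applying Theorem 1 to an empirical lag-$k$ table gives the error bound $(\rho/\sigma)^k+\sigma^{-k}n^{-1/2}$. No choice of $k$ makes this of order $n^{-1/2}$. We therefore build the long-lag table from short-lag tables.

Let $U_s$ and $V_s$ be prespecified subvectors of $(O_{s-m},\ldots,O_s)$ and $(O_{s-m},\ldots,O_{s+m})$, respectively. Define
$$\Gamma_s=E\{e(U_s)^\top e(V_s)\},\qquad \Gamma_s'=E\{e(U_s)^\top e(V_{s+1})\},\qquad A_s=\Gamma_s^+\Gamma_s' .$$
Let $N_{s,u}$ be the matrix with rows $E\{e(V_u)\mid O_s=y\}$, $y=1,\ldots,K$, and put $N_s=N_{s,s}$.

**Assumption 3.** For every $s\ge t$:

(i) each coordinate of $e(Y_s)$ and of $E\{e(V_{s+1})\mid H_s\}$ equals $E\{g(V_s)\mid H_s\}$ for some function $g$;

(ii) $E\{g(V_s)\mid U_s\}=0$ implies $E\{g(V_s)\mid H_s\}=0$, and the nonzero singular values of $\Gamma_s$ are at least $\kappa$.

Denote by $\mathcal P(\rho,\sigma)$ the laws satisfying Assumptions 1–3.

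For finite-order mechanisms, Assumption 3 follows from rank conditions. Call $q$ consecutive waves a block. For response patterns $r,r'\in\{0,1\}^q$, let $Q^s_{rr'}(\mathbf y,\mathbf y')$ be the probability that the block ending at $s$ has outcomes $\mathbf y'$ and pattern $r'$, given that the preceding block has outcomes $\mathbf y$ and pattern $r$. Write $1$ for the fully observed pattern.

**Lemma 2.** Let Assumption 1 hold with a mechanism of order $q$. Suppose each fully observed block value has probability bounded away from zero, and $Q^s_{1r}$ and $Q^s_{r1}$ have uniformly bounded inverses for $r\ne1$. Then Assumption 3 holds for some $\kappa$, with
$$U_s=(O_{s-2q+1},\ldots,O_s),\qquad V_s=(O_{s-q+1},\ldots,O_{s+q}).$$
If the $P_s$ have positive entries, the determinant of each $Q^s_{1r}$ and $Q^s_{r1}$ is a nonzero polynomial in the response probabilities.

For $q=1$, the rank condition is invertibility of $Q^s_{10}$ and $Q^s_{01}$. It does not supply a shadow variable, since Proposition 1 still applies.

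### 4.2 Estimation Procedure

Hats on $\Gamma$, $\Gamma'$, $N$ and $E$ denote empirical versions, with empty averages set to zero.

**Algorithm 1: Estimation of the outcome law**

1. Set $\ell=\min(L,\lceil\log^2n\rceil)$.
2. For $t\le s<t+\ell$, compute $\hat A_s=\hat\Gamma_s^\dagger\hat\Gamma'_s$. Here $\dagger$ is the Moore–Penrose inverse taken after discarding singular values below $n^{-1/4}$.
3. Form
$$\hat G=\hat A_t\cdots\hat A_{t+\ell-1},\qquad \hat B=\hat G(\hat N_t\hat G)^+ .$$
4. Put $\hat P_{s,t}=\hat N_{s,t}\hat B$ for $s\le t$. Return
$$\hat P_s=\hat P_{s-1,t}\hat P_{s,t}^+\quad(2\le s\le t),\qquad \hat p_1=\hat E\{e(V_t)\}\hat B\hat P_{1,t}^+,$$
with entries truncated to $[-1,2]$.

The vector $e(V_t)\hat B$ is available for every individual and stands in for $e(Y_t)$. Given the windows $U_s$ and $V_s$, the algorithm uses neither the graph nor $\rho$, $\sigma$ or $\kappa$.

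### 4.3 Theoretical Guarantee for Estimation

Constants below depend only on $K,m,t,\kappa,\rho,\sigma$.

**Theorem 3 (Uniform Linear Expansion).** Let $\rho<\sigma$. For every $F\in\mathcal P(\rho,\sigma)$ and all $n,L$, there is a function $\zeta$ of one record with $E\zeta=0$ and $\|\zeta\|\le C$ such that, with probability at least $1-C/n$,
$$\Big\|\hat\theta-\theta-\frac1n\sum_{i=1}^n\zeta_i\Big\|\le C\big\{n^{-2/3}+(\rho/\sigma)^L\big\}.$$

In the proof, the sampling error at wave $t+k$ receives a weight of order $(\rho/\sigma)^k$. The inequality that gives identification therefore also keeps the variance bounded as waves are added.

**Theorem 4 (Minimax Rate).** Take $m=1$, $U_s=(O_{s-1},O_s)$ and $V_s=(O_s,O_{s+1})$. For any $\rho,\sigma\in(0,1)$ and all sufficiently small $\kappa$,
$$\inf_{\check\theta}\ \sup_{F\in\mathcal P(\rho,\sigma)}E_F\|\check\theta-\theta\|\ \asymp\ n^{-1/2}+\min\{1,(\rho/\sigma)^L\},$$
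uniformly in $n$ and $L$. The infimum is over all estimators. The lower bound holds already among first-order laws.

If $\rho<\sigma$, the parametric rate is attainable exactly when
$$L\ge\frac{\log n}{2\log(\sigma/\rho)}-O(1).$$
If $\rho\ge\sigma$, no estimator is uniformly consistent, however many waves are observed.

### 4.4 Latent Heterogeneity

Permanent differences between individuals would violate Assumption 1 or the memory bound. They can be accommodated by enlarging the state.

Let $Z_s\in\{1,\ldots,K\}$ be latent, with $Y_s=y(Z_s)$ for a known map $y$. For example, $Z_s$ may combine the outcome with a permanent type that affects both transitions and response. Replace $Y_s$ by $Z_s$ in $H_s$, in the definition of $\mu_s$, and in Assumptions 1–3. The record $O_s$ is unchanged.

**Theorem 5.** Suppose these assumptions hold with $\rho<\sigma$, and let $m<t_0\le t$. For each $s\ge t_0$, suppose there are known events $\mathcal C_{s,j}\subseteq\{O_s=y(j)\}$, $j=1,\ldots,K$, determined by $(O_{s-m},\ldots,O_s)$, such that
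$$\Pr(\mathcal C_{s,j})\ge\kappa,\qquad\|\Omega_s^{-1}\|\le1/\kappa,\qquad\text{where }\ \Omega_s(j,i)=\Pr(Z_s=i\mid\mathcal C_{s,j}).$$
Then the law of $(Y_{t_0},\ldots,Y_t)$ has an estimator satisfying the expansion in Theorem 3.

The outcomes need no longer be Markov, and $\rho$ now bounds only the response memory that remains given the latent state.

## 5. Missingness-Graph Selection and Subsequent Inference

Return to first-order laws. For $3\le s\le t$, the response mechanism is determined by $\theta$ and observable tables:
$$Q^s_{11}=[\Pr(O_s=y'\mid O_{s-1}=y)],\qquad Q_{10}^{s-1}=P_{s-1}-Q^{s-1}_{11},$$
$$Q^s_{01}=(Q_{10}^{s-1})^{-1}[\Pr(O_{s-1}=*,\,O_s=y'\mid O_{s-2}=y)],\qquad \pi_s(y,y',r)=\frac{Q^s_{r1}(y,y')}{P_s(y,y')}.\tag{3}$$

The *strength* of an arrow into $R_s$ is the largest change in $\pi_s$ produced by changing only the corresponding argument. Estimate it by substitution in (3). Retain the arrow if the estimate exceeds $c_n$, where $c_n\to0$ and $\sqrt n\,c_n\to\infty$.

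**Corollary 1.** Let $\rho<\sigma$ and $\sqrt n(\rho/\sigma)^L\to0$.

(a) Consider first-order laws in $\mathcal P(\rho,\sigma)$ with $P_s(y,y')\ge\kappa$ and $\|(Q_{10}^s)^{-1}\|\le1/\kappa$. With probability tending to one uniformly, at all waves $3\le s\le t$ the rule retains every arrow of strength above $2c_n$ and no absent arrow.

(b) Let $\tau$ be twice continuously differentiable. The basic bootstrap interval for $\tau(\theta)$ has asymptotically nominal coverage, uniformly over laws in $\mathcal P(\rho,\sigma)$ with $\operatorname{Var}\{\nabla\tau(\theta)^\top\zeta\}\ge\kappa$.

Part (a) recovers the true class among $M_\phi$, $M_1$, $M_2$ and $M_{1,2}$, separately at each of these waves. The interval in part (b) does not use the selected graph, so it remains valid when an arrow is too weak to detect. It applies in particular to contrasts of $E(Y_2\mid Y_1=y)$ across levels of $y$.

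## 6. Discussion

Additional waves can take the place of an instrument when outcomes are more persistent than response behavior. Theorems 2 and 4 show that this condition is sharp, both for identification and for estimation.

The memory bound remains a substantive assumption. Theorem 2, applied with a larger $\rho$, shows that the data cannot in general confirm it. Our results also require intermittent nonresponse, so they do not cover absorbing dropout, and they do not help in a study limited to two waves. The exact characterization is proved at time-homogeneous first-order laws, and the estimation theory is limited to finite state spaces. Efficiency bounds and rates for continuous outcomes remain open.

## References

- d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.
- Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.
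- Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78.
- Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Comput.* 12.
- Kienker, P. (1989). Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* 236.
- Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *J. R. Stat. Soc. B* 85.
- Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79.
- Ma, W.-Q., Geng, Z. and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *J. Multivariate Anal.* 87.
- Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.
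- Noé, F., Wu, H., Prinz, J.-H. and Plattner, N. (2013). Projected and hidden Markov models for calculating kinetics and metastable states of complex molecules. arXiv:1309.3220.
- Robinson, P. M. (1994). Semiparametric analysis of long-memory time series. *Ann. Statist.* 22.
- Scharfstein, D. O. et al. (2021). Markov-restricted analysis of randomized trials with non-monotone missing binary outcomes. arXiv:2105.08868.
- Tikka, S. and Karvanen, J. (2024). Full law identification under missing data with categorical variables. arXiv:2402.05633.
- Wandell, B., Greeno, J. and Egan, D. (1974). Equivalence classes of functions of finite Markov chains. *J. Math. Psych.* 11.
- Wang, Y., Liu, Y. and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.
- Wei, Z., Qu, A. and Miao, R. (2026). Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206.

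# Appendix

## A. Details of Identification

### A.1 Proof of Lemma 1

Run two copies of the process from histories with the same $Y_s$. Give them the same future outcomes, and generate their responses from common uniform variables. Let $\delta_k$ be the probability that their responses differ at wave $s+k$.

For $k\ge q$, the outcome arguments of $\pi_{s+k}$ agree, so $\delta_k\le\sum_ja_j\delta_{k-j}$. For $0\le k<q$, we have $\delta_k\le1\le\rho^{k-q+1}$. Induction gives $\delta_k\le\rho^{k-q+1}$ for all $k$. Summing over the waves from $s+k$ onward proves the claim. ∎

### A.2 Proof of Theorem 1

Since $\pi_t>0$, the law of $Y_t$ is equivalent to its law among respondents. For a bounded function $g$ of $(O_u)_{u\ge t+k}$, the regression $\psi_g(y)=E(g\mid O_t=y)$ is therefore defined for almost every value of $Y_t$. It is an average of $E(g\mid H_t=h)$ over histories with current outcome $y$. Hence
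$$|E(g\mid H_t)-\psi_g(Y_t)|\le2\mu_t(k)\|g\|_\infty\quad\text{almost surely.}\tag{4}$$
For $g=g_k$, the right side tends to zero. Conditioning on $O_1,\ldots,O_t$ completes the proof. ∎

### A.3 Proof of Theorem 2

Sums, convolutions and tail sums of sequences with rate at most $\rho$ again have rate at most $\rho$. Each kernel $A\in\{P,D,Q_{rr'}\}$ satisfies $\|zA\|_1\le\|z\|_1$ and $\|zA\|_\infty\le\kappa^{-1}\|z\|_1$. Since $P$ maps $\mathcal S_\rho$ onto itself, the members of $\mathcal S_\rho$ are bounded. Also $\mathbf 1\in\mathcal S_\rho$.

The inclusion $F\in\mathcal M(\rho)$ follows from Step 4 with $z=0$. That step does not use Step 1.

**Step 1: Sufficiency.** Let $\tilde F\in\mathcal M(\rho)$ have the same observed law as $F$. By positivity, $Y_t$ has a $\nu$-density under $\tilde F$. Let $z$ be the difference between the two densities of $Y_t$, so that $z\mathbf 1=0$. Define the observable kernel
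$$\Theta_k(y,\cdot)=\Pr(R_{t+k}=1,\,Y_{t+k}\in\cdot\mid O_t=y).$$
Apply (4) under both laws to $g=R_{t+k}f(Y_{t+k})$ with $|f|\le1$, and take expectations. This gives
$$\|z\Theta_k\|_1\le2\mu_t(k)+2\tilde\mu_t(k).$$
Under $F$,
$$\Theta_{k+1}=\Theta_kQ_{11}+(P^k-\Theta_k)Q_{01}=\Theta_kD+P^kQ_{01}.$$
Thus $\|zP^kQ_{01}\|_1$ has rate at most $\rho$.

Put $w=zP\in L^2(\nu)$. By the spectral radius formula, $\|w(I-\Pi)P^k\|_2$ has rate at most $\rho$. Hence so does $\|w\Pi P^kQ_{01}\|_1$.

The finite-dimensional space $\{v:v=v\Pi,\ v\mathbf 1=0\}$ contains $w\Pi$ and is invariant under $P$. On this space, $Q_{01}$ is bounded below by (2), and every eigenvalue of $P$ exceeds $\rho$ in modulus. A nonzero $w\Pi$ would therefore produce a rate above $\rho$. So $w\Pi=0$.

Any $\psi\in\mathcal S_\rho$ equals $P\psi'$ for some $\psi'\in\mathcal S_\rho$. Consequently $z\psi=w\Pi\psi'=0$.

**Step 2: A rapidly decaying direction.** Suppose $\psi\notin\mathcal S_\rho$. Let $z$ be a bounded version of the residual from the orthogonal projection of $\psi$ onto $\mathcal S_\rho$. Then $z\mathbf 1=0$, $z\Pi=0$ and $z\psi>0$. Put $z_k=zP^k$. Since $\|z_{k+1}\|_\infty\le\kappa^{-1}\|z_k\|_2$, the sequence $\|z_k\|_\infty$ has rate at most $\rho$.

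Condition on $\omega=(Y_{t-1},R_{t-1})$, which is empty if $t=1$. Let $p^\omega$ be the conditional density of $Y_t$. Let $b_k$ be the conditional subdensity of $Y_{t+k}$ on the event
$$\mathcal G_k=\{R_t=\cdots=R_{t+k}=0\}.$$
Then $\kappa^2\le b_0\le p^\omega$ and $b_k=b_0Q_{00}^k$.

Write $\gamma=\operatorname{spr}(Q_{00})$ and $a_k=\int Q_{00}^k\mathbf 1\,d\nu$. The density of $Q_{00}$ lies in $[\kappa^2,\kappa^{-1}]$. Hence $b_{k+1}\ge\kappa^4a_k$, and the density of $Q_{00}^{k+2}$ is at most $\kappa^{-2}a_k$. The latter bound gives $\gamma^{k+2}\le\kappa^{-2}a_k$. Thus $b_k\ge c\gamma^k$ for a constant $c>0$.

Since $\gamma>\rho$, we can choose $\varepsilon>0$ such that
$$\varepsilon|z_k|\le\kappa b_k/2\quad\text{for all }k\text{ and }\omega.\tag{5}$$

**Step 3: An observationally equivalent law.** Put $\tilde b_k=b_k+\varepsilon z_k$. Obtain $\tilde F$ from $F$ by three changes.

- Replace the outcome density $p^\omega$ at wave $t$ by $p^\omega+\varepsilon z$.
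- Multiply the response probability at wave $t$ by $p^\omega/(p^\omega+\varepsilon z)$, evaluated at $Y_t$.
- On $\mathcal G_k$, multiply the response probability at wave $t+k+1$ by $b_k/\tilde b_k$, evaluated at $Y_{t+k}$.

By (5), these are valid kernels. Assumption 1 holds because $p^\omega$ does not depend on $R_{t-1}$.

At wave $t$, the subdensity of respondents is unchanged, so that of nonrespondents is $\tilde b_0$. Suppose the subdensity on $\mathcal G_k$ is $\tilde b_k$. Those who return at the next wave then have subdensity $b_kQ_{01}$, exactly as under $F$. Those who remain missing have subdensity
$$\tilde b_kP-b_kQ_{01}=b_kQ_{00}+\varepsilon z_{k+1}=\tilde b_{k+1}.$$

By induction, given $H_{t-1}$, the time and value of the first response from wave $t$ onward have the same joint law under $F$ and $\tilde F$. After that response, both laws use the same first-order kernels. The observed laws therefore agree, while $E\{\psi(Y_t)\}$ differs by $\varepsilon z\psi>0$.

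**Step 4: The new law belongs to $\mathcal M(\rho)$.** Fix $s$ and a history $h$, and let $u_0=\max(s,t)+1$. For $u\ge u_0$, let $d_u$ be the subdensity of $Y_u$ on $\mathcal G_{u-t}$ under $\tilde F$, given $H_s=h$ and $\omega$.

We have $d_{u_0}\le1/\kappa\le C_s\tilde b_{u_0-t}$, with $C_s$ independent of $h$ and $\omega$. Both sequences are propagated by the same nonnegative kernels, so $d_u\le C_s\tilde b_{u-t}$ for all $u\ge u_0$.

The change in the response probability at wave $u+1$ vanishes off $\mathcal G_{u-t}$. On that event it is at most $\varepsilon|z_{u-t}|/\tilde b_{u-t}$, evaluated at $Y_u$. Therefore
$$\tilde E\big(|\tilde\pi_{u+1}-\pi_{u+1}|\ \big|\ H_s=h\big)\le\eta_u:=C_s\varepsilon\|z_{u-t}\|_1,\tag{6}$$
and $\eta_u$ has rate at most $\rho$.

Given $H_s=h$, let $\alpha_u$ be the density of $Y_u$, and let $\beta^h_u$ be its subdensity on $\{R_u=1\}$. By (6),
$$\|\beta^h_{u+1}-\beta^h_uD-\alpha_uQ_{01}\|_1\le\eta_u.$$
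Two histories $h,h'$ with the same current outcome have the same $\alpha_u$. Hence $\delta_u=\beta_u^h-\beta_u^{h'}$ satisfies $\|\delta_{u+1}-\delta_uD\|_1\le2\eta_u$.

Now $\|vD^j\|_1\le\kappa^{-1}\|D^{j-1}\|\,\|v\|_1$ and $\operatorname{spr}(D)\le\rho$. Iterating shows that $\sup_{h,h'}\|\delta_u\|_1$ has rate at most $\rho$.

The two conditional laws of $(Y_u,R_u)$ are at total variation distance $\|\delta_u\|_1$. By (6), each continuation from wave $u$ can be coupled with one driven by the kernels of $F$, with failure probability at most $\sum_{v\ge u}\eta_v$. Thus
$$\tilde\mu_s(u-s)\le\sup_{h,h'}\|\delta_u\|_1+2\sum_{v\ge u}\eta_v,$$
which has rate at most $\rho$. ∎

### A.4 Proof of Proposition 1

Let $\alpha_r=\Pr(Y_1=\cdot,R_1=r)$. A record with response pattern $r_1,\ldots,r_T$ has probability
$$\alpha_{r_1}I_1Q^2_{r_1r_2}I_2\cdots Q^T_{r_{T-1}r_T}I_T\mathbf 1.$$
Here $I_s$ is the identity if $r_s=0$, and the coordinate projection onto the recorded value otherwise.

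Take small matrices $\Xi_s$ with $\Xi_s\mathbf 1=0$. Set $S_{s,0}=I+\Xi_s$ and $S_{s,1}=I$. The transformation
$$\tilde\alpha_r=\alpha_rS_{1,r},\qquad\tilde Q^s_{rr'}=S_{s-1,r}^{-1}Q^s_{rr'}S_{s,r'}\tag{7}$$
leaves every record probability unchanged.

The two sums in (1) remain equal exactly when $(I+\Xi_{s-1})(P_s+Q_{10}^s\Xi_s)=P_s+Q^s_{00}\Xi_s$. Since $Q_{00}^s-Q_{10}^s=D_s$, this condition is
$$\Xi_{s-1}(P_s+Q_{10}^s\Xi_s)=D_s\Xi_s.\tag{8}$$
The common value of the sums is then the matrix $\tilde P_s=P_s+Q^s_{10}\Xi_s$, whose rows sum to one.

Choose a small nonzero $\Xi_T$ with $\Xi_T\mathbf 1=0$, and solve (8) backward. Each $\Xi_s$ is small and nonzero, and it annihilates $\mathbf 1$. The entries in (7) stay positive, and $\tilde P_s\ne P_s$. Keep the original kernels after wave $T$. ∎

## B. Proofs for Section 4

### B.1 Proof of Lemma 2

Let $(\mathbf y,r)$ be the outcomes and pattern of the block ending at $s$. The conditional laws of $V_s$ and $V_{s+1}$ given $H_s$ depend only on $(\mathbf y,r)$. Hence $\Gamma_s=\Phi\Psi$, where $\Phi$ is the joint probability matrix of $U_s$ and $(\mathbf y,r)$, and $\Psi$ is the conditional probability matrix of $V_s$ given $(\mathbf y,r)$.

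Given a function $f_r(\mathbf y)$, define $g(V_s)$ as follows.

- If $r=1$, put $g=f_1(\mathbf y)$.
- If $r\ne1$ and the next block is fully observed with outcomes $\mathbf y'$, put $g=\{(Q_{r1}^{s+q})^{-1}f_r\}(\mathbf y')$.
- Otherwise put $g=0$.

Then $\Psi g=f$. So $\Psi$ has a bounded right inverse, which proves (i).

Conversely, $\Phi f$ determines $f_1$ by conditioning on a fully observed last block. It determines $Q^s_{1r}f_r$ by conditioning on a fully observed preceding block. These linear maps are bounded, so $\Phi$ has a bounded left inverse. Thus $\ker\Gamma_s=\ker\Psi$, and the nonzero singular values of $\Gamma_s$ are bounded below. This proves (ii).

For the last claim, fix one of the matrices. Choose the response probabilities so that, at each wave $u$ of the new block, the prescribed response value occurs exactly when $Y_u=Y_{u-q}$. The matrix is then diagonal with positive diagonal entries. Its determinant is therefore not the zero polynomial. ∎

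### B.2 Structure of the Transfer Matrices

**Lemma 3.** Under Assumptions 1–3, for $s\ge t$ there are matrices $B_s$ with $E\{e(V_s)B_s\mid H_s\}=e(Y_s)$. The matrices $A_s$ and $B_s$ are uniformly bounded. With $W_s=(I-B_sN_s)A_s$,
$$N_sB_s=I,\qquad A_sB_{s+1}=B_sP_{s+1},\qquad\|W_s\cdots W_{s+k-1}\|\le C\rho^k .$$

*Proof.* The bounded row vector $J_s=e(Y_s)$ has three properties:
$$E(J_s\mid O_s=y)=e(y),\qquad E(J_{s+1}\mid H_s)=J_sP_{s+1},\qquad E\{e(V_{s+k})\mid H_s\}=J_sX_{s,k}+O(\rho^k),\tag{9}$$
where $X_{s,k}$ is a nonrandom matrix. The third follows from the bound on $\mu_s(k-m)$ when $k>m$, and is trivial otherwise.

For a matrix $X$ and a row-vector function $f$ of $H_s$, define
$$\Psi_sX=E\{e(V_s)X\mid H_s\},\qquad\Lambda_sf=\Gamma_s^+E\{e(U_s)^\top f\}.$$
Then $\|\Lambda_sf\|\le C\|f\|_\infty$ and $\Lambda_s\Psi_sX=\Gamma_s^+\Gamma_sX$. Assumption 3(ii) gives $\Psi_s\Lambda_s\Psi_s=\Psi_s$.

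Set $B_s=\Lambda_sJ_s$, and note that $A_s=\Lambda_sE\{e(V_{s+1})\mid H_s\}$. Both are bounded, and $\Lambda_s\Psi_s$ fixes every matrix of the form $A_sX+B_sX'$. Assumption 3(i) and iterated expectation give
$$\Psi_sB_s=J_s,\qquad\Psi_s(A_s\cdots A_{s+k-1})=E\{e(V_{s+k})\mid H_s\}.$$

The rows of $N_sX$ are $E(\Psi_sX\mid O_s=y)$, so $N_sB_s=I$. Also $\Psi_s(A_sB_{s+1})=J_sP_{s+1}=\Psi_s(B_sP_{s+1})$. Applying $\Lambda_s$ gives the second identity.

These identities imply $W_sB_{s+1}=0$, and therefore
$$W_s\cdots W_{s+k-1}=(I-B_sN_s)A_s\cdots A_{s+k-1}.\tag{10}$$
By (9), $N_sA_s\cdots A_{s+k-1}=X_{s,k}+O(\rho^k)$. Thus $\Psi_s$ maps the right side of (10) to a function of size $O(\rho^k)$. Applying $\Lambda_s$ gives the last bound. ∎

### B.3 Proof of Theorem 3

Put $\epsilon=n^{-1/3}$. The estimator is bounded, so by enlarging $C$ we may assume that $n$ and $L$ exceed any fixed constants.

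**Step 1: Short-lag estimates.** Consider the cell probabilities defining $\Gamma_s,\Gamma_s',N_s$ for $t\le s<t+\ell$, together with those used in the last step of the algorithm. There are $O(\log^2n)$ of them. By Hoeffding's inequality, all are estimated to within $\epsilon$ with probability at least $1-C/n$. We work on this event.

By Weyl's inequality, the threshold retains exactly $\operatorname{rank}\Gamma_s$ singular values. Hence $\hat\Gamma_s^\dagger=f(\hat\Gamma_s^\top\hat\Gamma_s)\hat\Gamma_s^\top$, where $f(x)=0$ near zero and $f(x)=1/x$ near $[\kappa^2,1]$. By Cauchy's integral formula, this map has uniformly bounded first and second derivatives near $\Gamma_s$.

It follows that $\hat A_s-A_s$ and $\hat N_s-N_s$ are $O(\epsilon)$. Each equals an average of independent, uniformly bounded, centered terms, plus $O(\epsilon^2)$.

**Step 2: An auxiliary backward recursion.** Set $\tilde B_{t+\ell}=B_{t+\ell}$. For $s=t+\ell-1,\ldots,t$, define
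$$\tilde P_{s+1}=\hat N_s\hat A_s\tilde B_{s+1},\qquad\tilde B_s=\hat A_s\tilde B_{s+1}\tilde P_{s+1}^{-1},\qquad\Delta_s=\tilde B_s-B_s .$$
We show by backward induction that the inverses exist and that $\|\Delta_s\|\le C_1\epsilon$.

Assume the bound at all later waves. Then $\tilde P_{s+1}=P_{s+1}+O\{(1+C_1)\epsilon\}$ is invertible for large $n$, and $\hat N_s\tilde B_s=I$. Hence
$$\Delta_s=(I-B_s\hat N_s)\hat A_s\tilde B_{s+1}\tilde P_{s+1}^{-1}.$$
Since $W_sB_{s+1}=0$, expansion gives
$$\Delta_s=W_s\Delta_{s+1}P_{s+1}^{-1}+\xi_s+r_s,\qquad\|r_s\|\le C(1+C_1)^2\epsilon^2,$$
where
$$\xi_s=(I-B_sN_s)(\hat A_s-A_s)B_{s+1}P_{s+1}^{-1}-B_s(\hat N_s-N_s)B_s .$$
Iterating, with the empty product equal to $I$,
$$\Delta_s=\sum_{u=s}^{t+\ell-1}W_s\cdots W_{u-1}\,(\xi_u+r_u)\,P_{s,u}^{-1}.\tag{11}$$

By Lemma 3 and Assumption 2, the norms of the two outer factors multiply to at most $C(\rho/\sigma)^{u-s}$. These weights are summable. Thus $\|\Delta_s\|\le C_0\{\epsilon+(1+C_1)^2\epsilon^2\}$, with $C_0$ independent of $C_1$ and $\ell$. Taking $C_1=2C_0$ and $n$ large closes the induction.

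By (11) and Step 1, $\Delta_t$ is an average of independent centered terms, bounded uniformly in $\ell$, plus $O(\epsilon^2)$.

**Step 3: Comparison with the algorithm.** We use an elementary bound. Suppose every product of $j\ge0$ consecutive matrices in a sequence has norm at most $C_2a^j$. Perturb each matrix by at most $\eta$. Expanding by the positions of the perturbations bounds a product of $\ell$ perturbed matrices by
$$\sum_j\binom\ell jC_2^{j+1}a^{\ell-j}\eta^j=C_2(a+C_2\eta)^\ell.\tag{12}$$

Let $\tilde W_s=(I-\tilde B_s\hat N_s)\hat A_s$. Then $\tilde W_s=W_s+O(\epsilon)$ and $\tilde W_s\tilde B_{s+1}=0$. Arguing as for (10), and using (12) with $\epsilon\ell=O(1)$,
$$\|(I-\tilde B_t\hat N_t)\hat G\|=\|\tilde W_t\cdots\tilde W_{t+\ell-1}\|\le C\rho^\ell .$$

Next, $\hat N_t\hat G\,B_{t+\ell}=\tilde P_{t+1}\cdots\tilde P_{t+\ell}$. Applying (12) to the inverses shows that this product has an inverse of norm at most $C\sigma^{-\ell}$. So $\hat N_t\hat G$ has a right inverse of that order. The Moore–Penrose inverse has the least norm among right inverses, which gives
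$$\|(\hat N_t\hat G)^+\|\le C\sigma^{-\ell},\qquad\hat N_t\hat B=I.$$
Therefore
$$\hat B-\tilde B_t=(I-\tilde B_t\hat N_t)\hat G(\hat N_t\hat G)^+=O\{(\rho/\sigma)^\ell\}.$$

**Step 4: The outcome law.** For $s\le t$, we have $E\{e(V_t)B_t\mid H_s\}=J_sP_{s,t}$. Hence
$$P_{s,t}=N_{s,t}B_t,\qquad P_s=P_{s-1,t}P_{s,t}^{-1},\qquad p_1=E\{e(V_t)\}B_tP_{1,t}^{-1}.$$
These maps have bounded first and second derivatives near the truth, where the truncation is inactive. Substitute the expansions from Steps 1–3 and use $(\rho/\sigma)^\ell\le(\rho/\sigma)^L+C/n$. ∎

### B.4 Proof of Theorem 4

The upper bound follows from Theorem 3 when $\rho<\sigma$, and is trivial otherwise.

For the lower bound, put $\rho_0=\min(\rho,\sigma)$ and $a=(1-\rho_0)/2$. Let $\mathbf u$ be the uniform row vector and $z=(1,-1,0,\ldots,0)$. Define a first-order law $F_0$ by
$$P=\sigma I+(1-\sigma)\mathbf 1\mathbf u,\quad\alpha_0=\alpha_1=\mathbf u/2,\quad Q_{11}=Q_{00}=(1-a)P,\quad Q_{10}=Q_{01}=aP .$$
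Then $D=\rho_0P$. Take
$$\Xi_s=\mathbf 1z_s,\qquad z_s=\frac{1-\sigma}{4K}\Big(\frac{\rho_0}{\sigma}\Big)^{T-s}z .$$
Equation (8) reduces to $\sigma z_{s-1}=\rho_0z_s$, which holds. Transformation (7) leaves $Q_{11}$ unchanged and gives
$$\tilde Q^s_{10}=a(P+\mathbf 1z_s),\qquad\tilde Q^s_{01}=a(P-\rho_0\mathbf 1z_s),\qquad\tilde Q^s_{00}=(1-a)\{P+(1-\rho_0)\mathbf 1z_s\}.$$
All entries are bounded away from zero, as are those of $\tilde\alpha_0=(\mathbf u+z_1)/2$. Continue with the kernels of $F_0$ after wave $T$, and call the resulting law $F_1$. For $s\le T$,
$$\tilde P_s=P+a\mathbf 1z_s,\qquad\tilde D_s=\rho_0\tilde P_s .$$

Both laws belong to $\mathcal P(\rho,\sigma)$ for a small $\kappa$ independent of $T$:

- The previous response changes the next response probability by exactly $\rho_0$. Lemma 1 gives the memory bound.
- Every $k$-step outcome transition has the form $\sigma^kI+\mathbf 1v$, with $v$ bounded and $v\mathbf 1=1-\sigma^k$. Its inverse is $\sigma^{-k}(I-\mathbf 1v)$.
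- The probabilities $\Pr(O_s=y)$ are bounded below. By (7), the matrices $Q_{10}^s$ and $Q_{01}^s$ have bounded inverses under both laws. Lemma 2 gives Assumption 3.

The two laws give the same distribution to the data. Their values of $P_t$ differ by at least $c(\rho_0/\sigma)^L$. Every estimator has risk at least half this distance under one of them.

For the term $n^{-1/2}$, change only the initial outcome law of $F_0$ to $\mathbf u+cn^{-1/2}z$, with $c$ small. This law is also in the class. Its chi-squared divergence from $F_0$ is at most $2Kc^2/n$ per record. Le Cam's two-point inequality gives a lower bound of order $n^{-1/2}$. The larger of the two bounds is at least half their sum. ∎

### B.5 Proof of Theorem 5

Put $J_s=e(Z_s)\Omega_s^{-1}$ and $\bar P_{s+1}=\Omega_sP_{s+1}\Omega_{s+1}^{-1}$. Then (9) holds with $\mathcal C_{s,j}$ in place of $\{O_s=j\}$ and $\bar P$ in place of $P$. Also $\|\bar P_{s,s+k}^{-1}\|\le C\sigma^{-k}$.

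Apart from Assumption 3 and the lower bound on the conditioning probabilities, these are the only properties used in Sections B.2 and B.3. Run Algorithm 1 with the events $\mathcal C_{s,j}$, omitting the truncation. For $L$ above a constant, it estimates $\bar p=E(J_{t_0})$ and $\bar P_{t_0+1},\ldots,\bar P_t$ with the stated expansion.

Let $I_y$ be the diagonal projection onto $\{j:y(j)=y\}$. Since $\mathcal C_{s,j}\subseteq\{O_s=y(j)\}$, the matrix $\Omega_s$ commutes with $I_y$. It also fixes $\mathbf 1$. The factors $\Omega_s$ therefore cancel, giving
$$\Pr(Y_{t_0}=y_{t_0},\ldots,Y_t=y_t)=\bar p\,I_{y_{t_0}}\bar P_{t_0+1}I_{y_{t_0+1}}\cdots\bar P_tI_{y_t}\mathbf 1 .$$
Substitute the estimates in this polynomial and truncate the result to $[-1,2]$. The truncation also covers bounded $L$. ∎

## C. Proof of Corollary 1

For (a), the maps in (3) are uniformly Lipschitz near the truth. Theorem 3 therefore shows that every estimated strength has error $O_p(n^{-1/2})$, uniformly over the class. The claim follows because $\sqrt n\,c_n\to\infty$.

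For (b), Theorem 3 and a Taylor expansion give, uniformly,
$$\sqrt n\{\tau(\hat\theta)-\tau(\theta)\}=n^{-1/2}\sum_i\nabla\tau(\theta)^\top\zeta_i+o_p(1).$$

The argument of Section B.3 is deterministic once the cell frequencies lie within $n^{-1/3}$ of the truth. By two applications of Hoeffding's inequality, the bootstrap frequencies also satisfy this condition with probability $1-O(1/n)$. So the same expansion, with the same $\zeta$, holds for the bootstrap estimator $\hat\theta^*$. Subtracting,
$$\sqrt n\{\tau(\hat\theta^*)-\tau(\hat\theta)\}=n^{-1/2}\sum_i\nabla\tau(\theta)^\top(\zeta_i^*-\bar\zeta)+o_p(1).$$

The summands are uniformly bounded, their variance is at least $\kappa$, and their sample variance is uniformly consistent. By the Berry–Esseen theorem, the sampling law and the conditional bootstrap law are uniformly close to the same nondegenerate normal law. The coverage statement follows. ∎
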